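\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\Mout}{M_{\mathrm{LoRA}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Rank-Accuracy Trade-offs for LoRA:\\
Linear in the Condition Number for One Adapter, Quadratic for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must the LoRA rank be for training to match the best update of rank $s$? For a strongly convex loss with condition number $\kappa$, analyses of the loss landscape require rank of order $\kappa^2s$, because spurious local minima exist below that level. We determine what the training dynamics require. We study unmodified LoRA gradient flow from the standard random initialization at small scale. For an open dense set of smooth losses and any number of adapters, we identify its limit exactly, together with the order and the times at which the adapters gain rank. For one adapter, we deduce that rank $216\kappa s$ suffices and that rank of order $\kappa s$ is necessary. For two or more adapters this linear law fails on an open set of losses, because one adapter can spend its rank while waiting for another. The required rank is then $\Theta(\kappa^2s)$ when $s\ge\log\kappa$, and within a factor $O(\log\kappa)$ of this for every $s$.
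\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \cite{hu} fine-tunes a model by adding a product $B^pA^p$ of inner dimension $r$, called an adapter, to each of $P$ frozen weight matrices. Training starts from $B^p=0$ and a random $A^p$. The basic design question is how the accuracy reached by training depends on $r$.

Rushka and Klabjan \cite{rk} answer this question under gradient flow (GF) for one adapter and two losses. For the Frobenius loss, and an initialization built from the singular vectors of the target, they show that LoRA attains the Eckart--Young--Mirsky (EYM) optimum. They leave open how to remove that initialization and how to treat general losses.

For a general loss, rank-$r$ training need not find the best rank-$r$ update. The natural extension of the EYM statement is therefore that rank-$r$ training is \emph{at least as accurate as every update of rank $s$}, for some $s\le r$. We determine how large $r$ must be for this to hold on generic strongly convex losses with condition number $\kappa$, when the initialization is small. The answer is of order $\kappa s$ for one adapter and, up to a logarithm for small $s$, of order $\kappa^2s$ for several.

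\subsection{Related Work}

\subsubsection{Rank Requirements in Low-Rank Optimization}
Landscape analyses ask when every second-order critical point is good \cite{ha,zhangry,kim,mcrae}. The threshold is known exactly. If the loss has a minimizer of rank $s$, then $r>(\kappa-1)^2s/4$ and $r\ge s$ suffice, while there are quadratic losses with spurious local minima whenever $s\le r<(\kappa-1)^2s/4$ \cite{mcrae}. Any improvement on $\kappa^2s$ must therefore use the trajectory.

Purpose-built algorithms need less rank. To come within $\epsilon$ of the best rank-$s$ loss, greedy pursuit \cite{sgs} needs rank $O(\kappa s\log(1/\epsilon))$ \cite{as21}, and an adaptively regularized method needs $O(s(\kappa+\log(1/\epsilon)))$ \cite{as22}. For sparse vectors, the classical bounds for orthogonal matching pursuit carry a factor $\log(1/\epsilon)$ \cite{ssz} or $\log\kappa$ \cite{zhangt}. Our upper bound for one adapter has no logarithm and no $\epsilon$, and it concerns ordinary LoRA training.

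\subsubsection{LoRA Gradient Flow}
Besides \cite{rk}, Xu et al.\ \cite{xu} analyze LoRA GF for a matrix factorization task. They treat rank-one updates under small initialization and higher ranks under spectral initialization. Kang et al.\ \cite{kang} point out that results valid for almost every starting point do not cover LoRA, whose initialization lies in a null set.

\subsubsection{Saddle-to-Saddle Dynamics}
Li, Luo and Lyu \cite{lll} proposed that GF on a factorized matrix from infinitesimal initialization adds one rank at a time, a procedure they call greedy low-rank learning; see also \cite{jacot}. They proved this for the first phase, and for later phases under an alignment assumption on the trajectory. Jin et al.\ \cite{jin} proved incremental learning under restricted isometry. Pesme and Flammarion \cite{pf} showed that the jumps of a diagonal network are timed by accumulated gradients. Kunin et al.\ \cite{kunin} conjectured a formula for the jump times of a two-layer linear network.

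The path in Section~\ref{sec:path} builds on these ideas. Its steps are those of \cite{lll}, and for $P=1$ its jump times follow the formula of \cite{kunin}. Our genericity proof follows the pattern of Smale's for gradient systems \cite{smale}.

\subsection{Contributions}
\begin{enumerate}
\item We identify the small-initialization limit of LoRA GF for any number of adapters and a generic smooth loss, convex or not (Theorems~\ref{thm:limit} and~\ref{thm:generic}). Rank is allocated across adapters by accumulated singular values of their gradients.
\item For one adapter, we prove a rank--accuracy inequality for convex losses (Theorem~\ref{thm:one}). It shows that rank $216\kappa s$ matches every rank-$s$ update, and that the excess loss over any update $\Delta$ is at most $108L\norm{\Delta}_*^2/r$. The order $\kappa s$ is optimal (Theorem~\ref{thm:onelower}).
\item For several adapters, we show that the dynamics can be essentially as bad as the landscape allows (Theorem~\ref{thm:many}).
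\end{enumerate}

\subsection{Notation}
We write $\norm{\cdot}$ for the Frobenius norm, $\norm{\cdot}_*$ for the nuclear norm, $\sigma_j(\cdot)$ for the $j$th largest singular value and $\col$ for the column space. An update is a tuple $M=(M^1,\dots,M^P)$ with $M^p\in\R^{n_p\times m_p}$. For norms and singular values, a tuple is treated as a block-diagonal matrix. We drop the index $p$ when the adapter is clear. Throughout, $1\le r<\min(n_p,m_p)$ for all $p$.

The loss $f(M)$ is a $C^\infty$ function of the update, with the frozen weights absorbed into $f$. Its gradient in $M^p$ is $G^p=G^p(M)$. For a rank vector $k=(k_1,\dots,k_P)$, the manifold of updates with $\rank M^p=k_p$ for all $p$ is $\cM_k$. The $p$th unit vector is $\mathbf 1_p$. We call $f$ a $(\mu,L)$-loss if $\mu I\preceq\nabla^2f\preceq LI$ with $\mu\ge0$, and set $\kappa=L/\mu$. Closeness of two losses is measured by $\sup_M(\norm{\nabla\varphi}+\norm{\nabla^2\varphi})$, where $\varphi$ is their difference.

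\section{Results}

\subsection{LoRA Gradient Flow from Small Initialization}\label{sec:path}
With $M^p=B^pA^p$, LoRA GF at scale $\alpha>0$ is
\begin{equation}\label{eq:gf}
\frac{dB^p}{dt}=-G^p(A^p)^T,\qquad \frac{dA^p}{dt}=-(B^p)^TG^p,\qquad B^p(0)=0,\quad A^p(0)=\alpha A_0^p,
\end{equation}
where $A_0^p\in\R^{r\times m_p}$ has independent standard Gaussian entries. Let $M_\alpha(t)$ be the resulting update. Stacking the factors gives
\begin{equation}\label{eq:Z}
\frac{dZ^p}{dt}=K^pZ^p,\qquad Z^p=\begin{bmatrix}B^p\\ (A^p)^T\end{bmatrix},\qquad
K^p=-\begin{bmatrix}0&G^p\\ (G^p)^T&0\end{bmatrix}.
\end{equation}
The nonzero eigenvalues of $K^p$ are plus and minus the nonzero singular values of $G^p$. Equation \eqref{eq:Z} also makes sense when $Z^p$ has $k_p$ columns, and we then call it the flow of width $k$.

Call $M\in\cM_k$ \emph{stable} if it is a local minimizer of $f$ on $\cM_k$ with positive definite Hessian on $\cM_k$. The update $0$ is stable. At a stable point $G^p(M^p)^T=0$ and $(M^p)^TG^p=0$. Hence the factors $B=U\Sigma^{1/2}$ and $A=\Sigma^{1/2}V^T$, taken from the compact SVD of each $M^p$, form an equilibrium of the flow of width $k$.

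Suppose that $\sigma:=\sigma_1(G^p)>\sigma_2(G^p)$ at a stable point $M$. Append a zero column to adapter $p$, and call the resulting equilibrium $Z_*$. The linearized flow at $Z_*$ is negative semidefinite on the old columns and equals $K^p$ on the new one, with no cross terms. Its largest eigenvalue is thus $\sigma$, and this eigenvalue is simple. The unit eigenvector $\hat e$ has a top eigenvector $\mathbf e$ of $K^p$ in the new column and zeros elsewhere. There is a unique trajectory of width $k+\mathbf 1_p$ with
\begin{equation}\label{eq:step}
\gamma(t)=Z_*+e^{\sigma t}\hat e+o(e^{\sigma t})\qquad(t\to-\infty).
\end{equation}
We call it the \emph{step from $M$ in adapter $p$}. Its update lies in $\cM_{k+\mathbf 1_p}$ and does not depend on the choice of SVD or the sign of $\mathbf e$.

The order of the steps is decided by \emph{depths} $h_j^p$. Depth $h$ will mean that the $j$th singular value of $Z^p$ has size $\alpha^{h+o(1)}$. Start with $M_0=0$, $\tau_0=0$ and $h_j^p=1$ for all $p$ and $1\le j\le r$. For $i=0,\dots,Pr-1$, let $k$ be the rank vector of $M_i$, evaluate all gradients at $M_i$, and do the following.
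\begin{enumerate}
\item Set
\begin{equation}\label{eq:clock}
\tau_{i+1}=\tau_i+\min_{p:\,k_p<r}\ \frac{h^p_{k_p+1}}{\sigma_1(G^p)} .
\end{equation}
\item For all $p$ and $k_p<j\le r$, subtract $(\tau_{i+1}-\tau_i)\,\sigma_{j-k_p}(G^p)$ from $h^p_j$.
\item Take the step from $M_i$ in the adapter attaining the minimum. Let $M_{i+1}$ be the limit of its update as $t\to\infty$.
\end{enumerate}
This \emph{LoRA path} depends only on $f$ and $r$. Write $\Mout=M_{Pr}$ and $\tau_{Pr+1}=\infty$. We impose three nondegeneracy conditions on the path.

\begin{assumption}[No Ties]\label{as:ties}
At every $M_i$ with $i<Pr$, each adapter with $k_p<r$ satisfies $\sigma_1(G^p)>\dots>\sigma_{r-k_p+1}(G^p)$, and only one adapter attains the minimum in \eqref{eq:clock}.
\end{assumption}

Under this assumption the depths within an adapter are strictly increasing in $j$ after the first update. Exactly one depth reaches zero at each stage.

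\begin{assumption}[Stable Endpoints]\label{as:stable}
Each step exists for all $t$, and its update converges to a stable point of $\cM_{k+\mathbf 1_p}$.
\end{assumption}

For the last condition, fix a step and mark quantities at its two ends by $-$ and $+$. Fix any adapter $p$ and an index $j$ with $k_p^+<j\le r$. Choose $\beta^\pm$ strictly between $\sigma_{j-k_p^\pm+1}(G^{p,\pm})$ and $\sigma_{j-k_p^\pm}(G^{p,\pm})$. Consider the linear equation $\mathbf z'=K^p(t)\mathbf z$ along the step. Let $\cU$ be the space of solutions that are $O(e^{\beta^-t})$ as $t\to-\infty$, and $\cV$ the space of solutions that are $O(e^{\beta^+t})$ as $t\to\infty$.

\begin{assumption}[Transversality]\label{as:trans}
For every step, $p$ and $j$, the sum $\cU+\cV$ is the whole solution space.
\end{assumption}

In words, the directions that grow fastest before a step overlap with those that grow fastest after it. We call $f$ \emph{regular} (for rank $r$) if Assumptions~\ref{as:ties}--\ref{as:trans} hold. None of them refers to $\alpha$ or $A_0$.

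\begin{theorem}\label{thm:limit}
Let $f$ be regular. For almost every $A_0$,
\[
\lim_{\alpha\to0}M_\alpha\big(\tau\log(1/\alpha)\big)=M_i\qquad\text{whenever }\tau_i<\tau<\tau_{i+1},\quad 0\le i\le Pr .
\]
Moreover, $\lim_{t\to\infty}M_\alpha(t)=\Mout$ for all sufficiently small $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:generic}
The regular losses are open and dense among smooth losses $f$ with $\liminf_{\norm M\to\infty}f(M)/\norm M>0$. In particular, they are open and dense among smooth strongly convex losses.
\end{theorem}

The proofs are in Appendices~\ref{app:limit} and~\ref{app:generic}.

For example, take $P=1$ and $f(M)=\frac12\norm{W-M}^2$ with $\sigma_1(W)>\dots>\sigma_{r+1}(W)$. All steps are diagonal in the singular basis of $W$ and preserve the order of the unlearned singular values. So $f$ is regular, $M_i$ is the rank-$i$ truncation of $W$, and $\tau_i=1/\sigma_i(W)$. This gives the EYM conclusion of \cite{rk} at small scale without spectral initialization. The trace-squared loss of \cite{rk} violates Assumption~\ref{as:ties}, and its limit does depend on $A_0$.

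\subsection{One Adapter}
Let $P=1$ and let $f$ be a regular $(\mu,L)$-loss. Compare the LoRA path with an update $\Delta$ whose nonzero singular values are $\delta_1,\dots,\delta_s$. Put $g_i=\sigma_1(G(M_i))$. We prove two inequalities. First, each step gains a constant fraction of what a line search is guaranteed to gain, however the old columns move:
\begin{equation}\label{eq:gain}
f(M_i)-f(M_{i+1})\ge\frac{g_i^2}{108L}.
\end{equation}
Second, the gradient is large as long as the path is worse than $\Delta$:
\begin{equation}\label{eq:gap}
f(M_i)-f(\Delta)\le\Psi(g_i),\qquad \Psi(g):=\sum_{l=1}^s\Big(g\delta_l-\frac\mu2\delta_l^2\Big)_+ .
\end{equation}
The usual estimate $\Psi(g)\le sg^2/(2\mu)$ would produce a factor $\log(1/\epsilon)$. We instead charge the steps to individual singular values of $\Delta$. Each one is responsible for only $O(\kappa)$ steps over the whole path.

\begin{theorem}\label{thm:one}
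Let $P=1$ and let $f$ be a regular $(\mu,L)$-loss. For every $\Delta$ and $\theta>0$, with $2/0=\infty$,
\begin{equation}\label{eq:master}
r\ge108L\sum_{l=1}^s\min\Big(\frac{\delta_l}{\theta},\frac2\mu\Big)
\quad\Longrightarrow\quad f(\Mout)\le f(\Delta)+\Psi(\theta).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\mu>0$ and $r\ge216\kappa s$, then $f(\Mout)\le\min_{\rank\Delta\le s}f(\Delta)$.
\item[(b)] For every $\Delta$, $\ f(\Mout)\le f(\Delta)+108L\norm{\Delta}_*^2/r$.
\end{enumerate}
\end{theorem}

Let $\Delta^\star$ be the full fine-tuning optimum. Applying (a) to a truncation of $\Delta^\star$ gives an EYM-type tail bound:
\[
f(\Mout)-f(\Delta^\star)\le\frac L2\sum_{l>r/(216\kappa)}\sigma_l(\Delta^\star)^2 .
\]
The order in (b) is attained by a Frobenius loss whose target has $2r$ nearly equal singular values. The order in (a) is also optimal.

\begin{theorem}\label{thm:onelower}
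Let $P=1$, let $q,s\ge1$ be integers, and let $r\le qs$. In suitable dimensions there is a nonempty open set of regular losses with $\kappa\le200q$ for which $f(\Mout)>\min_{\rank\Delta\le s}f(\Delta)$.
\end{theorem}

Theorem~\ref{thm:one} is proved in Appendix~\ref{app:upper} and Theorem~\ref{thm:onelower} in Appendix~\ref{app:lower}.

\subsection{Several Adapters}
For $P\ge2$, the proof of \eqref{eq:master} would go through, with $r$ counting steps, if each step were taken in the adapter with the largest $\sigma_1(G^p)$. Rule \eqref{eq:clock} does not choose that adapter. An adapter with a small gradient also gains rank if it waits long enough.

We construct a loss on which this matters. The first adapter learns about $\kappa s$ directions of little value before it reaches the useful ones. These directions are arranged in binary trees, so that only a few have a nonzero gradient at any time and their depths are used up slowly. Meanwhile, the second adapter fills all of its rank with directions whose gradients are small. Its useful directions acquire a gradient only after the first adapter has finished, and by then it is held at a local minimum.

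\begin{theorem}\label{thm:many}
Let $P\ge2$, and let $f_s$ be the least loss among updates with $\rank\Delta^p\le s$ for all $p$.
\begin{enumerate}
\item[(a)] If $f$ is a regular $(\mu,L)$-loss with $\mu>0$ and $r\ge(4\kappa^2+1)s$, then $f(\Mout)\le f_s$.
\item[(b)] Let $s\ge1$ and $D\ge3$ be integers, let $q=2^D-1$, and let
\[
r\le\frac{q^2s^2}{4(s+D)} .
\]
In suitable dimensions there is a nonempty open set of regular losses with $\kappa\le2400q$ for which $f(\Mout)>f_s$.
\end{enumerate}
Hence, for large $\kappa$, the rank needed to guarantee $f(\Mout)\le f_s$ is $O(\kappa^2s)$ and $\Omega\big(\kappa^2s^2/(s+\log\kappa)\big)$.
\end{theorem}

Part (a) uses only local minimality and is a standard argument in the style of \cite{ha,kim}. We include it in Appendix~\ref{app:upper}. Part (b) is proved in Appendix~\ref{app:lower}.

\section{Conclusion}
For a generic loss, LoRA GF from a small standard initialization follows a deterministic path. With one adapter, this path matches every rank-$s$ update at rank $\Theta(\kappa s)$, well below the rank at which spurious minima disappear. With several adapters, the competition between their depths can cost a further factor of order $\kappa$.

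The results have three main limitations. We give no quantitative bound on how small $\alpha$ must be. Regularity is shown to be generic among smooth losses, but not within a finite-dimensional family such as least squares. Finally, a factor of up to $\log\kappa$ separates the bounds of Theorem~\ref{thm:many} when $s$ is small.

Future work could address these points and extend the analysis to discrete and stochastic updates. The proofs also suggest a remedy for several adapters, namely to release new columns one at a time in the adapter whose gradient has the largest singular value.

\appendix

\section{Properties of a Step}\label{app:step}

We use the following standard facts. In (F2)--(F4), $K(t)$ is continuous and tends to a symmetric matrix $K_\infty$ as $t\to\infty$. The same statements hold as $t\to-\infty$.
\begin{enumerate}
\item[(F1)] (Strong unstable manifold \cite{hps}.) Let the linearization at an equilibrium $Z_*$ be symmetric, with simple largest eigenvalue $\sigma>0$ and unit eigenvector $\hat e$. Let $\beta\in(0,\sigma)$ exceed the other eigenvalues. The nonconstant solutions with $Z(t)-Z_*=O(e^{\beta t})$ as $t\to-\infty$ are the time shifts of two trajectories $Z_*\pm e^{\sigma t}\hat e+o(e^{\sigma t})$. Up to a time shift, they vary continuously with $Z_*$ and with the vector field in $C^1$, uniformly on half-lines $(-\infty,T]$.
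\item[(F2)] (Levinson's theorem \cite{eastham}.) If $K-K_\infty$ is integrable and $(\nu_b,\mathbf e_b)$ is an eigenbasis of $K_\infty$, then $\mathbf z'=K\mathbf z$ has a basis of solutions $e^{\nu_bt}(\mathbf e_b+o(1))$. Thus every nonzero solution is $e^{\nu t}(\mathbf e+o(1))$ for some eigenpair $(\nu,\mathbf e)$.
\item[(F3)] (\cite[Ch.~X]{hartman}.) Even without integrability, the direction of every nonzero solution approaches an eigenspace of $K_\infty$.
\item[(F4)] (Roughness of dichotomies \cite{coppel}.) If $\beta$ is not an eigenvalue of $K_\infty$, the subspace of initial values of solutions that are $O(e^{\beta t})$ varies continuously with $K$ in the uniform norm.
\item[(F5)] (Center-stable manifold \cite{hps}.) If the linearization at an equilibrium has a positive eigenvalue, the points that converge to that equilibrium form a null set.
\end{enumerate}

In each adapter let $J=\operatorname{diag}(I_n,-I_m)$. Since $JK=-KJ$, the pairing $\mathbf z^TJ\tilde{\mathbf z}$ of two solutions of $\mathbf z'=K\mathbf z$ is constant. In particular $Z^TJZ$ is conserved. A subspace is \emph{isotropic} if this pairing vanishes on it.

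The matrix $\Gamma=ZZ^T$ has $M$ as its upper right block, so the tuple $(\Gamma^p)_p$ solves the closed system
\begin{equation}\label{eq:Gamma}
\Gamma'=K\Gamma+\Gamma K .
\end{equation}
Call $Z$ \emph{balanced} if $Z^TJZ=0$, or equivalently $\Gamma J\Gamma=0$. The diagonal blocks of $\Gamma$ are then $(MM^T)^{1/2}$ and $(M^TM)^{1/2}$. So $M$ determines $\Gamma$, and the nonzero eigenvalues of $\Gamma$ are the numbers $2\sigma_j(M)$. On $\cM_k$ the balanced flow is
\[
M'=-G(M^TM)^{1/2}-(MM^T)^{1/2}G .
\]
The operator applied to $-G$ here is symmetric, smooth in $M\in\cM_k$, positive definite on the tangent space and zero on the normal space. The balanced flow is therefore a Riemannian gradient flow of $f$ on $\cM_k$ \cite{bah}, and stable points are its hyperbolic sinks.

Steps are balanced. If the update of a step converges to a stable point of the same rank, it does so exponentially fast. Since $\norm{\gamma'}^2=-\frac{d}{dt}f$, the step $\gamma(t)$ itself then converges, and (F2) applies at both ends.

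\begin{lemma}[Persistence]\label{lem:persist}
Suppose a step of $f$ in adapter $p$ leads from a stable point of $\cM_k$ to a stable point of $\cM_{k+\mathbf 1_p}$. Then every loss close to $f$ has nearby stable points that are joined by its step in adapter $p$. After a time shift, the updates of the two steps are uniformly close on $\R$.
\end{lemma}
\begin{proof}
The stable points persist by the implicit function theorem. Take a small neighborhood of the endpoint that is forward invariant and attracted to the sink for all nearby losses. The step of $f$ enters it by some time $T$. Now apply (F1) on $(-\infty,T]$.
\end{proof}

At a point $M$ of the LoRA path, and for $k_p\le j\le r$, let $E_j^p(M)$ be the span of $\col\Gamma^p$ and the top $j-k_p$ eigenvectors of $K^p$. Note that $K^p$ vanishes on $\col\Gamma^p$.

\begin{lemma}[Transport of Subspaces]\label{lem:transport}
Let $f$ be regular, let $\gamma$ be the step from $M_i$ to $M_{i+1}$, and let $k_p^+<j\le r$. Let $E$ be a space of solutions of $\mathbf z'=K^p(t)\mathbf z$ that contains the columns of $\gamma^p$. If $E(t)\to E_j^p(M_i)$ as $t\to-\infty$, then $E(t)\to E_j^p(M_{i+1})$ as $t\to\infty$.
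\end{lemma}
\begin{proof}
By (F2), a nonzero $\mathbf z\in E$ equals $e^{\nu t}(\mathbf e+o(1))$ as $t\to-\infty$, and necessarily $\mathbf e\in E_j^p(M_i)$. So either $\nu>\beta^-$, or $\nu=0$ and $\mathbf e$ is the limit of a combination of the $k_p^-$ old columns. In the second case, subtract this combination. The difference tends to zero, so it vanishes or falls under the first case. Hence $E$ is contained in the sum of $\cU$ and the span of the old columns. Since $\dim E=j$ and $\dim\cU=j-k_p^-$, we get $\cU\subseteq E$.

By Assumption~\ref{as:trans}, $E+\cV$ is the whole solution space. So for each of the top $j-k_p^+$ eigenpairs $(\nu_b,\mathbf e_b)$ of $K^p$ at $M_{i+1}$, the space $E$ contains a solution $e^{\nu_bt}(\mathbf e_b+o(1))$ as $t\to\infty$. These solutions and the columns of $\gamma^p$ have $j$ independent limiting directions, which span $E_j^p(M_{i+1})$.
\end{proof}

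\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $V^p$ contain the top $r$ right singular vectors of $G^p(0)$. Assume that each $A_0^pV^p$ is invertible, which holds almost surely. It suffices to show that every sequence $\alpha\to0$ has a subsequence along which the conclusions hold, so we pass to subsequences freely. Put $\ell=\log(1/\alpha)$.

In each adapter, let $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}=0$ be the leading eigenvalues of $\Gamma(t)$. Let $\Pi_j$ be the projector onto the first $j$ eigenvectors, with $\Pi_0=0$. Suppose $\lambda_j>\lambda_{j+1}$. By \eqref{eq:Gamma}, in an eigenbasis of $\Gamma$ the symmetric matrix $\Pi_j'$ has entries $\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}K_{ab}$ for $a\le j<b$, and zero diagonal blocks. Hence, if $\lambda_{j+1}/\lambda_j\le1/2$,
\begin{equation}\label{eq:proj}
\Pi_j'=\cF(K,\Pi_j)+O\big(\norm K\lambda_{j+1}/\lambda_j\big),\qquad \cF(K,\Pi):=K\Pi+\Pi K-2\Pi K\Pi .
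\end{equation}
The equation $\Pi'=\cF(K,\Pi)$ says that the range of $\Pi$ is transported by $\mathbf z'=K\mathbf z$. Each $\log\lambda_j$ changes at rate at most $2\norm K$, and when $\lambda_j$ is simple,
\begin{equation}\label{eq:rate}
(\log\lambda_j)'=2\Tr\big(K(\Pi_j-\Pi_{j-1})\big).
\end{equation}

Fix a stage $i$ with rank vector $k$. Call $(p,j)$ \emph{dormant} if $k_p<j\le r$. Let $X_\alpha(t)$ be the list of all $\Gamma^p$ and all dormant $\Pi_j^p$. Let $X_i$ be the list of the balanced $\Gamma^p$ of $M_i$ and the projectors onto the spaces $E_j^p(M_i)$. We call times $t_\alpha$ an \emph{arrival at stage $i$} if, for all dormant $(p,j)$,
\begin{equation}\label{eq:arrival}
X_\alpha(t_\alpha)\to X_i,\qquad
\frac{\lambda^p_{j+1}}{\lambda^p_j}(t_\alpha)\to0,\qquad
\frac{t_\alpha}{\ell}\to\tau_i,\qquad
\frac{\log\lambda_j^p(t_\alpha)}{2\ell}\to-h_j^p .
\end{equation}
Here $h_j^p$ are the depths at the start of stage $i$. We construct arrivals by induction.

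\paragraph{The first arrival.}
On bounded time intervals, $Z(t)/\alpha\to e^{tK_0}Z_0$, where $K_0$ is $K$ at $M=0$ and $Z_0=[0;A_0^T]$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the top eigenvectors of $K_0$, with eigenvalues $\sigma_1>\dots>\sigma_r$. The rows $\mathbf e_b^TZ_0$ are independent because $A_0V$ is invertible. Therefore $e^{-(\sigma_1+\dots+\sigma_j)t}\bigwedge^j(e^{tK_0}Z_0)$ tends to a rank-one map with range $\R\,\mathbf e_1\wedge\dots\wedge\mathbf e_j$. So the $j$th singular value of $e^{tK_0}Z_0$ is of exact order $e^{\sigma_jt}$, and its top $j$ left singular vectors span a space tending to $E_j(0)$. Any $t_\alpha\to\infty$ that grows slowly enough is an arrival at stage $0$.

\paragraph{The plateau.}
Let $t_\alpha$ be an arrival at stage $i$. Let $s_\alpha(\eta)$ be the first time after $t_\alpha$ at which a dormant eigenvalue equals $\eta$, with $s_\alpha(\eta)=\infty$ if there is none.

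\begin{lemma}\label{lem:plateau}
For every small $\epsilon>0$, every sufficiently small $\eta>0$ has the following property. For small $\alpha$, throughout $[t_\alpha,s_\alpha(\eta)]$ we have $\norm{X_\alpha-X_i}\le\epsilon$, and for dormant $(p,j)$ the ratio $\lambda^p_{j+1}/\lambda^p_j$ is nonincreasing and
\begin{equation}\label{eq:growth}
(\log\lambda_j^p)'=2\sigma_{j-k_p}\big(G^p(M_i)\big)+O(\epsilon).
\end{equation}
\end{lemma}
\begin{proof}
Take $\epsilon'$ much smaller than $\epsilon$. Let $\Gamma_i,K_i$ denote the values at $M_i$. Since $M_i$ is a strict local minimizer on $\cM_k$, no $\Gamma\succeq0$ at distance $\epsilon'$ from $\Gamma_i$ is balanced, has ranks at most $k$ and has loss at most $f(M_i)$. By compactness, for small $\eta\le\epsilon'$ no $\Gamma\succeq0$ at that distance satisfies
\[
\norm{\Gamma J\Gamma}\le\eta,\qquad \max_p\lambda^p_{k_p+1}\le\eta,\qquad f\le f(M_i)+\eta .
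\]
Along the trajectory, $Z^TJZ=O(\alpha^2)$ and $f$ is nonincreasing. So for small $\alpha$, $\Gamma$ stays within $\epsilon'$ of $\Gamma_i$ until time $s_\alpha(\eta)$.

It follows that $K=K_i+O(\epsilon')$ and $K\Pi_{k_p}=O(\epsilon')$. As long as the dormant ratios are at most $\epsilon'$, \eqref{eq:proj} shows that the projector $Q_j=\Pi_j-\Pi_{k_p}$ satisfies
\[
Q_j'=\cF(K_i,Q_j)+O(\epsilon').
\]
By Assumption~\ref{as:ties}, the projector onto the top $j-k_p$ eigenvectors of $K_i$ is a hyperbolic sink of $Q'=\cF(K_i,Q)$ on the Grassmannian. The projector $Q_j(t_\alpha)$ tends to this sink. So, for small $\epsilon'$, $Q_j$ stays close enough to it that $\norm{X_\alpha-X_i}\le\epsilon$.

Now \eqref{eq:rate} gives \eqref{eq:growth}. These rates decrease strictly in $j$, so the ratios are nonincreasing. They tend to zero at time $t_\alpha$, and therefore never reach $\epsilon'$.
\end{proof}

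Suppose $i<Pr$, and fix a small $\epsilon$ and a corresponding $\eta$. Write $s_\alpha=s_\alpha(\eta)$. The rates \eqref{eq:growth} are bounded and bounded away from zero. Hence $s_\alpha$ is finite, $s_\alpha-t_\alpha\to\infty$, and for each fixed $\eta'<\eta$,
\begin{equation}\label{eq:bounded}
s_\alpha-s_\alpha(\eta')=O(1).
\end{equation}
Apply Lemma~\ref{lem:plateau} with arbitrarily small $\epsilon$, integrate \eqref{eq:growth}, and use \eqref{eq:bounded}. This shows that $s_\alpha/\ell\to\tau_{i+1}$ and that $-\log\lambda_j^p(s_\alpha)/(2\ell)$ tends to the updated depth. Let $p_*$ attain the minimum in \eqref{eq:clock}. At time $s_\alpha$ the first dormant eigenvalue of adapter $p_*$ equals $\eta$, and all other dormant eigenvalues tend to zero.

\paragraph{The transition.}
Pass to a subsequence along which $X_\alpha(s_\alpha)$ converges. On bounded time intervals where $K$ is bounded, the dormant ratios change by bounded factors, so the error in \eqref{eq:proj} tends to zero. Thus $X_\alpha(s_\alpha+t)$ converges, locally uniformly, to a solution $X(t)$ of \eqref{eq:Gamma} and $\Pi_j'=\cF(K,\Pi_j)$. This holds for all $t\le0$, and for $t>0$ as long as $X(t)$ exists. By Lemma~\ref{lem:plateau} and \eqref{eq:bounded}, $X(t)\to X_i$ as $t\to-\infty$.

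The limiting $\Gamma(t)$ equals $Z(t)Z(t)^T$ for a balanced solution $Z$ of width $k+\mathbf 1_{p_*}$. Fix $\beta$ strictly between $\sigma_2(G^{p_*}(M_i))$ and $\sigma_1(G^{p_*}(M_i))$. By \eqref{eq:rate}, the new eigenvalue is $O(e^{2\beta t})$ as $t\to-\infty$. So $M(t)$ is within $O(e^{2\beta t})$ of a point of $\cM_k$ near $M_i$. Local minimality of $M_i$ gives
\[
\int_{-\infty}^t\norm{Z'}^2=f(M_i)-f(M(t))\le O(e^{2\beta t}).
\]
By Cauchy--Schwarz on unit intervals, $\int_{-\infty}^t\norm{Z'}=O(e^{\beta t})$. So $Z(t)$ converges at this rate as $t\to-\infty$. After an orthogonal change of columns in each adapter, its limit is the point $Z_*$ of \eqref{eq:step}. By (F1), $Z$ is the step from $M_i$ in adapter $p_*$, up to a time shift and the sign of the new column.

Assumption~\ref{as:stable} now shows that $X(t)$ exists for all $t$ and that $\Gamma(t)\to\Gamma_{i+1}$. Let $(p,j)$ be dormant at stage $i+1$. The range of $\Pi^p_j(t)$ contains $\col\Gamma^p(t)$, so it tends to $E_j^p(M_{i+1})$ by Lemma~\ref{lem:transport}. Hence $s_\alpha+T_\alpha$ is an arrival at stage $i+1$ if $T_\alpha\to\infty$ slowly enough.

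\paragraph{Conclusion.}
We have arrivals at all stages, and Lemma~\ref{lem:plateau} with \eqref{eq:bounded} gives the first claim. At stage $Pr$ nothing is dormant. For small $\alpha$, the factors thus remain bounded and the update remains in a small neighborhood of $\Mout$ for all later times. Every limit point of a bounded gradient trajectory is an equilibrium, so its update is a critical point of $f$ on $\cM_{(r,\dots,r)}$. The only such point in the neighborhood is $\Mout$. \qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\paragraph{Openness.}
By Lemma~\ref{lem:persist} and induction on $i$, the points $M_i$, their gradients and the depths vary continuously with $f$. The strict inequalities of Assumption~\ref{as:ties} persist, so the order of the steps is unchanged. The matrices $K^p(t)$ along each step vary continuously in the uniform norm, so Assumption~\ref{as:trans} persists by (F4). The same argument applies to any initial part of the path.

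\paragraph{A linear perturbation.}
For almost every $C$, the loss $f+\langle C,\cdot\rangle$ has the following property.
\begin{itemize}
\item[(G)] On every $\cM_k$ with $k\le(r,\dots,r)$, all critical points are nondegenerate. At each of them, $G^p$ has $\min(n_p,m_p)-k_p$ distinct positive singular values.
\end{itemize}
Indeed, consider the map $(M,N)\mapsto N-\nabla f(M)$ from the normal bundle of $\cM_k$ to the space of updates, which has the same dimension. The preimages of $C$ are the critical points of $f+\langle C,\cdot\rangle$ together with their gradients. They are nondegenerate when $C$ is a regular value, and Sard's theorem applies. The pairs $(M,N)$ that violate the condition on singular values form a null set, so their image is null. For small $C$, the sublevel sets remain bounded.

\begin{lemma}\label{lem:null}
Suppose (G) holds and $f$ has bounded sublevel sets. For $k\le(r,\dots,r)$, the balanced flow from almost every point of $\cM_k$ converges to a stable point of $\cM_k$.
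\end{lemma}
\begin{proof}
The limit set of a trajectory is connected and consists of critical points on manifolds $\cM_{k'}$ with $k'\le k$. There are countably many of these, so the trajectory converges to one of them, say $M_*$. If $k'=k$ and $M_*$ is not stable, its basin is null by (F5). It remains to treat $k'\ne k$.

Let $\mathcal E$ be the manifold of tuples $(\Gamma^p,\Pi^p)_p$, where $\Pi^p$ projects onto an isotropic $k_p$-plane and $\Gamma^p=\Pi^p\Gamma^p\Pi^p$ is symmetric. It is a vector bundle over a compact manifold, and it is invariant under \eqref{eq:Gamma} together with $\Pi'=\cF(K,\Pi)$. We identify $\cM_k$ with the open subset on which each $\Gamma^p$ is positive definite on its plane.

Let $\Gamma_*,K_*$ correspond to $M_*$. Apply (F3) to the exterior product of the columns of $Z^p(t)$. It shows that every limit point of the plane $\col Z^p(t)$ is invariant under $K^p_*$. Such a limit is also isotropic and contains $\col\Gamma^p_*$. By (G), the nonzero eigenvalues of $K^p_*$ are simple. Its kernel is the orthogonal sum of $\col\Gamma^p_*$, $J\col\Gamma^p_*$ and a subspace on which $J=I$ or $J=-I$. The limiting plane is therefore spanned by $\col\Gamma^p_*$ and $k_p-k'_p$ eigenvectors with nonzero eigenvalues. There are finitely many such planes, so the trajectory converges to an equilibrium in $\mathcal E$. By (F5), it suffices to find a positive eigenvalue at that equilibrium.

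Take $p$ with $k'_p<k_p$, and an eigenvector $\mathbf e$ in the limiting plane with eigenvalue $\nu\ne0$.

If $\nu>0$, let $\psi=\mathbf e^T\Gamma^p\mathbf e$. Its differential at the equilibrium is nonzero. Since $\Gamma^p_*\mathbf e=0$, the linearized flow satisfies $(d\psi)'=2\nu\,d\psi$. So $2\nu$ is an eigenvalue.

If $\nu<0$, use $k_p<\min(n_p,m_p)$ to choose an eigenpair $(\tilde\nu,\tilde{\mathbf e})$ with $\tilde\nu>0$ such that the plane contains neither $\tilde{\mathbf e}$ nor $J\tilde{\mathbf e}$. Replacing $\mathbf e$ by $\mathbf e+c\tilde{\mathbf e}$ keeps the plane isotropic. With $\Gamma=\Gamma_*$ fixed, this gives an invariant curve in $\mathcal E$ on which $c'=(\tilde\nu-\nu)c$. So $\tilde\nu-\nu>0$ is an eigenvalue.
\end{proof}

\paragraph{Density.}
By (G), we can arrange the singular value gaps at $M_0$. Suppose that all conditions hold up to $M_i$, including the gaps at $M_i$. We make three arbitrarily small perturbations. By openness, each preserves the conditions already obtained.

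\emph{1. Ties in \eqref{eq:clock}.} Add a function that is supported near $M_i$, vanishes on the manifold $\cM_k$ containing $M_i$, and slightly increases $\sigma_1(G^p(M_i))$ for one of the tied adapters. The current depths are unchanged, so this adapter becomes the unique minimizer.

\emph{2. The endpoint.} Arrange (G). Let $c(t)\in\cM:=\cM_{k+\mathbf 1_p}$ be the update along the next step. The loss decreases strictly along $c$. Take a small closed ball $\mathcal B$ about $c(0)$ that contains no update with a smaller rank in any adapter, and on which $f(c(1))<f<f(c(-1))$. A small perturbation $\varphi$ supported in $\mathcal B$ leaves $c$ unchanged up to time $-1$. Call the perturbed curve $c_\varphi$.

We claim that $(t,\varphi)\mapsto c_\varphi(t)\in\cM$ has surjective derivative at $(1,0)$. If not, some nonzero covector annihilates its range. Transport this covector backward by the adjoint linearized flow, and let $w(t)\ne0$ be its dual vector in the Riemannian metric. Then $w(t)$ is orthogonal to $c'(t)$ for all $t$, and variation of constants gives
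\[
\int_{-1}^1d\varphi(c(t))[w(t)]\,dt=0\qquad\text{for all }\varphi .
\]
But $w$ is transverse to the embedded curve $c$. So we can choose $\varphi$ to vanish on the curve and to make the integrand a nonzero nonnegative bump. This proves the claim.

The map is thus a submersion on a finite-dimensional space of perturbations. Hence there are arbitrarily small $\varphi$, and $t$ near $1$, for which $c_\varphi(t)$ avoids the null set of Lemma~\ref{lem:null}. The trajectory of $f$ from that point never meets $\mathcal B$, so it is also the trajectory of $f+\varphi$. It converges to a stable point of $\cM$, which has the required gaps by (G).

\emph{3. Transversality.} Fix one adapter and one index $j$ as in Assumption~\ref{as:trans}, and put $a=j-k^+$. Let $N(t)$ be any smooth field normal to $\cM$ along $c$, supported in a short interval about $t=0$. Using a tubular neighborhood, choose $\varphi$ supported near $c(0)$, vanishing on $\cM$, with $\nabla\varphi(c(t))=N(t)$. Adding $\xi\varphi$ to $f$ changes neither the step nor the spaces $\cU(-1)$ and $\cV(1)$. The propagator of $\mathbf z'=K\mathbf z$ from $-1$ to $1$ is analytic in $\xi$. It therefore suffices to find one $N$, of any size, for which transversality holds at $\xi=1$. It then holds for all $\xi$ outside a discrete set.

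Let $C_0=\col\gamma(0)$ in this adapter, and split $\R^{n+m}=C_0\oplus JC_0\oplus H$ orthogonally. Then $H\cong\R^{n-k^+}\oplus\R^{m-k^+}$. A normal vector at $c(0)$ adds to $K$ an arbitrary symmetric matrix on $H$ with zero diagonal blocks. These matrices generate the Lie algebra $\mathfrak{so}(n-k^+,m-k^+)$. By concentrating $N$ in successive short pulses, we can therefore insert into the propagator at time $0$, with arbitrarily small error, any $R\in SO(n-k^+)\times SO(m-k^+)$ acting on $H$.

Let $\cD$ be the $a$-dimensional space of solutions that are $O(e^{-\beta^+t})$ as $t\to\infty$. We evaluate all spaces at time $0$. The $J$-pairing of two solutions vanishes if it tends to zero at either end. Together with a dimension count, this shows that $\cV$ is the $J$-orthogonal complement of $\cD$. It also shows that $\cU$ and $\cD$ are isotropic and $J$-orthogonal to $C_0$. So both lie in $C_0\oplus H$, and their projections $\cU_H,\cD_H$ to $H$ are isotropic.

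Both projections have dimension $a$. Indeed $\cD\cap C_0=0$, while $\cU\cap C_0$ is spanned by the new column if this adapter has one and is zero otherwise. The condition $R\,\cU+\cV=\R^{n+m}$ thus says that the $J$-pairing between $R\,\cU_H$ and $\cD_H$ is nondegenerate.

Every isotropic $a$-plane in $H$ has a basis $(\mathbf u_b,\mathbf v_b)$ in which the $\mathbf u_b$ are orthonormal and the $\mathbf v_b$ are orthonormal. Since $a<\min(n,m)-k^+$, some $R$ satisfies $R\,\cU_H=J\cD_H$. For this $R$ the pairing is nondegenerate.

We treat the finitely many adapters and indices in turn. This completes the induction. \qed

\section{Upper Bounds on the Rank}\label{app:upper}

In the next two lemmas, $P$ is arbitrary, $f$ is a $(\mu,L)$-loss, and $M_*$ is a stable point with gradient $G_*$. Put $g=\max_p\sigma_1(G_*^p)$.

\begin{lemma}[Gain of a Step]\label{lem:gain}
A step from $M_*$ in an adapter with $\sigma_1(G^p_*)=g$ lowers the loss by at least $g^2/(108L)$.
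\end{lemma}
\begin{proof}
Write $\gamma-Z_*=[\tilde B;\tilde A^T]$, $w=\norm{\gamma-Z_*}$, $\tilde M=M-M_*$ and $\tilde G=G-G_*$. Then $\|\tilde B\tilde A\|\le\|\tilde B\tilde A\|_*\le w^2/2$. Since $Z_*$ is an equilibrium,
\[
\langle G_*,\tilde M\rangle=\langle G_*,\tilde B\tilde A\rangle\ge-gw^2/2 .
\]
Convexity, smoothness and $f(M)\le f(M_*)$ give
\[
\frac{\|\tilde G\|^2}{2L}\le f(M)-f(M_*)-\langle G_*,\tilde M\rangle\le\frac{gw^2}2,
\qquad\text{so}\qquad \|\tilde G\|\le\sqrt{Lg}\,w .
\]
With $B,A$ the current factors, $\tilde BA+B\tilde A=\tilde M+\tilde B\tilde A$. Also $\langle\tilde G,\tilde M\rangle\ge0$ by convexity. Hence
\[
ww'=-\langle G,\tilde M+\tilde B\tilde A\rangle
\le-2\langle G_*,\tilde B\tilde A\rangle-\langle\tilde G,\tilde B\tilde A\rangle
\le gw^2+\tfrac12\sqrt{Lg}\,w^3 .
\]
Let $\mathbf z$ be the new column and $a=\mathbf e^T\mathbf z$. Since $\norm{\mathbf z}\le w$,
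\begin{equation}\label{eq:a}
a'\ge ga-\sqrt{Lg}\,w^2 .
\end{equation}

Put $x=\sqrt{L/g}\,e^{gt}$, $\phi=e^{-gt}w$ and $\psi=e^{-gt}a$. By \eqref{eq:step}, $\phi,\psi\to1$ as $x\to0$. The two differential inequalities become $d\phi/dx\le\phi^2/2$ and $d\psi/dx\ge-\phi^2$. For $x\le1/3$ they give
\[
\phi^2\le(1-x/2)^{-2}\le3/2,\qquad \psi\ge1-3x/2 .
\]
So \eqref{eq:a} yields $a'\ge ge^{gt}(1-3x)$ in this range. The loss decreases by at least
\[
\int\norm{\gamma'}^2dt\ge\int_{x\le1/3}(a')^2dt\ge\frac{g^2}{L}\int_0^{1/3}x(1-3x)^2dx=\frac{g^2}{108L}. \qedhere
\]
\end{proof}

\begin{lemma}[Gap at a Stable Point]\label{lem:gap}
For every $\Delta$ we have $f(M_*)-f(\Delta)\le\Psi(g)$.
\end{lemma}
\begin{proof}
Since $\langle G_*,M_*\rangle=0$,
\begin{equation}\label{eq:sc}
f(M_*)-f(\Delta)\le-\langle G_*,\Delta\rangle-\frac\mu2\norm{M_*-\Delta}^2 .
\end{equation}
Let $\Delta=\sum_l\delta_l\mathbf u_l\mathbf v_l^T$ be an SVD. Let $a_l$ be the distance from $\mathbf u_l$ to the column space of $M_*$, and $b_l$ the distance from $\mathbf v_l$ to its row space. The gradient annihilates these spaces, so $-\langle G_*,\Delta\rangle\le g\sum_l\delta_la_lb_l$.

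Projecting $M_*-\Delta$ away from either space shows that $\norm{M_*-\Delta}^2$ is at least $\sum_l\delta_l^2a_l^2$ and at least $\sum_l\delta_l^2b_l^2$. It is therefore at least $\sum_l\delta_l^2a_lb_l$. So the right side of \eqref{eq:sc} is at most $\sum_la_lb_l(g\delta_l-\mu\delta_l^2/2)$, and $0\le a_lb_l\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The two lemmas give \eqref{eq:gain} and \eqref{eq:gap}. The case $\Delta=0$ is immediate. Otherwise $\Psi$ is continuous, unbounded, and strictly increasing where it is positive.

Put $e_i=f(M_i)-f(\Delta)$ and suppose that $e_r>\Psi(\theta)$. For $x\in[e_{i+1},e_i]$, \eqref{eq:gap} gives $\Psi^{-1}(x)\le g_i$. By \eqref{eq:gain},
\[
\int_{e_{i+1}}^{e_i}\frac{dx}{\Psi^{-1}(x)^2}\ge\frac1{108L}.
\]
Sum over $i=0,\dots,r-1$ and substitute $x=\Psi(g)$:
\[
\frac r{108L}<\int_\theta^\infty\frac{\Psi'(g)}{g^2}\,dg
=\sum_l\frac{\delta_l}{\max(\theta,\mu\delta_l/2)}
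=\sum_l\min\Big(\frac{\delta_l}\theta,\frac2\mu\Big).
\]
This proves \eqref{eq:master}. For (a), let $\theta\to0$. For (b), take $\theta=108L\norm\Delta_*/r$ and use $\Psi(\theta)\le\theta\norm\Delta_*$.
\end{proof}

\begin{remark}[Orthogonal Matching Pursuit]
The same count applies to orthogonal matching pursuit on any $(\mu,L)$-loss of a vector with $\mu>0$, without a regularity assumption. Let $g$ be the largest absolute gradient entry. Each iteration gains at least $g^2/(2L)$. The gradient vanishes on the current support, so strong convexity gives \eqref{eq:gap} with $\delta_l$ the absolute entries of the comparator. Hence $\lceil4\kappa s\rceil$ iterations match every $s$-sparse vector.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:many}(a)]
Work in one adapter at $M=\Mout$. Let $(\varsigma,\mathbf u_r,\mathbf v_r)$ be the $r$th singular triple of $M$, and $(g,\mathbf u,\mathbf v)$ the top singular triple of $-G$. If $g>0$, replace $\varsigma\mathbf u_r\mathbf v_r^T$ by $\varsigma(\mathbf u_r+t\mathbf u)(\mathbf v_r+t\mathbf v)^T$. This preserves the rank and changes $f$ by at most $(L\varsigma^2-g\varsigma)t^2+O(t^4)$. So $g\le L\varsigma$.

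The projection of $\Delta$ away from the row and column spaces of $M$ has rank at most $s$ and norm at most $\norm{M-\Delta}$. By the EYM theorem, $\norm{M-\Delta}\ge\sqrt{r-s}\,\varsigma$. Hence
\[
-\langle G,\Delta\rangle\le L\varsigma\sqrt s\,\norm{M-\Delta}\le L\sqrt{\frac s{r-s}}\,\norm{M-\Delta}^2\le\frac\mu2\norm{M-\Delta}^2 .
\]
Sum over the adapters and apply \eqref{eq:sc}.
\end{proof}

\section{Lower Bounds on the Rank}\label{app:lower}

Both constructions use square adapters and a loss
\begin{equation}\label{eq:diag}
f(M)=F(\text{diagonal entries of }M)+\frac52\sum_p\sum_{i\ne j}(m^p_{ij})^2,
\end{equation}
where $F$ is a strongly convex quadratic. For a set $S$ of diagonal positions, let $\mathbf x^S$ minimize $F$ among vectors supported on $S$. We identify it with a diagonal update. Call $S$ \emph{good} if $x_i^S>0$ for all $i\in S$, and $5x_i^S>|\partial_jF(\mathbf x^S)|$ whenever $i\in S$ and $j\notin S$ lie in the same adapter.

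\begin{lemma}[Diagonal Steps]\label{lem:diag}
If $S$ is good, then $\mathbf x^S$ is stable. Suppose also that $S\cup\{j\}$ is good, and that $-\partial_jF(\mathbf x^S)>|\partial_lF(\mathbf x^S)|$ for all other positions $l$ in the adapter of $j$. Then the step in that adapter leads from $\mathbf x^S$ to $\mathbf x^{S\cup\{j\}}$.
\end{lemma}
\begin{proof}
Split each adapter into blocks according to $S$. Near $\mathbf x^S$, the fixed-rank manifold is given by $M_{22}=M_{21}M_{11}^{-1}M_{12}$. In these coordinates $f$ has no linear term. Its quadratic term is a positive definite form in the increment of $M_{11}$, plus
\[
\sum_{i\in S,\ j\notin S}\Big(\frac52(m_{ij}^2+m_{ji}^2)+\frac{\partial_jF(\mathbf x^S)}{x_i^S}\,m_{ij}m_{ji}\Big),
\]
where $i,j$ range over a common adapter. This sum is positive definite because $S$ is good.

Consider factors with $B=A^T$ whose columns are multiples of the coordinate vectors indexed by $S\cup\{j\}$. They form an invariant subspace that contains $Z_*$ and $\hat e$, so the step lies in it. Its diagonal entries on $S\cup\{j\}$ are positive and solve $x_i'=-2x_i\partial_iF(\mathbf x)$. With $\mathbf x^*=\mathbf x^{S\cup\{j\}}$,
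\[
\frac d{dt}\sum_{i\in S\cup\{j\}}(x_i-x_i^*\log x_i)=-2\langle\mathbf x-\mathbf x^*,\nabla F(\mathbf x)\rangle\le-2\mu\norm{\mathbf x-\mathbf x^*}^2 .
\]
The sum has compact sublevel sets in the open positive orthant, so $\mathbf x\to\mathbf x^*$.
\end{proof}

The losses \eqref{eq:diag} need not be regular. However, each construction below involves only finitely many steps and strict inequalities. By Lemma~\ref{lem:persist}, these persist for all nearby losses. By Theorem~\ref{thm:generic}, the regular ones among them form a nonempty open set. We analyze the LoRA path of such a loss, naming its points by the corresponding sets $S$.

\subsection{Proof of Theorem~\ref{thm:onelower}}
Use diagonal entries $y_i$ and $x_{il}$ for $i\le s$ and $l\le q$. Choose distinct $c_{il}\in(\frac1{8q},\frac1{4q})$ and set
\[
F=\frac12\sum_{i=1}^s\Big(\sum_{l=1}^q\big(x_{il}-c_{il}(1-y_i)\big)^2+\frac{(1-y_i)^2}{16q}\Big).
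\]
The Hessian form of one summand is $Q=\norm{\mathbf x+\mathbf cy}^2+y^2/(16q)$, where $\norm{\mathbf c}^2<1/(16q)$. It satisfies $Q\le2(\norm{\mathbf x}^2+y^2)$ and
\[
\norm{\mathbf x}^2+y^2\le2\norm{\mathbf x+\mathbf cy}^2+2y^2\le32q\,Q .
\]
So the loss \eqref{eq:diag} has $\kappa\le160q$, and nearby losses have $\kappa\le200q$.

Suppose $S$ contains only $x$-positions. Then $x^S_{il}=c_{il}$ on $S$. The gradient equals $-c_{il}$ at the other $x$-positions, and has absolute value below $1/(8q)$ at each $y_i$. So $S$ is good. By Lemma~\ref{lem:diag}, the first $qs$ steps add the $x$-positions in decreasing order of $c_{il}$.

At each of these points $\mathbf y=0$ and $F\ge s/(32q)$. The rank-$s$ update with all $y_i=1$ and $\mathbf x=0$ has $F=0$. \qed

\subsection{Proof of Theorem~\ref{thm:many}(b)}

\paragraph{The trees.}
Take $s$ complete binary trees with $D$ levels each. Number their $N=qs$ nodes in depth-first preorder, one tree after another. Let $\mathbf t_j=\mathbf 1_j-\mathbf 1_{\pi(j)}\in\R^N$ if node $j$ has parent $\pi(j)$, and $\mathbf t_j=\mathbf 1_j$ if $j$ is a root. Choose distinct weights $\omega_j\in(1,2)$. Nodes farther from the root get larger weights, and within a level earlier nodes get larger weights. Set
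\[
F_1(\mathbf x)=\frac12\Big\lVert\sum_{j=1}^N\omega_jx_j\mathbf t_j-(1,\dots,1)\Big\rVert^2 .
\]

The vectors $\mathbf t_1,\dots,\mathbf t_k$ span the first $k$ coordinates. So at the minimizer of $F_1$ on $S=\{1,\dots,k\}$, the residual is $0$ on these coordinates and $-1$ on the rest. There $\omega_jx_j$ counts the nodes of $S$ in the subtree rooted at $j$, so $x_j>1/2$ on $S$.

For $j>k$, the derivative $\partial_jF_1$ equals $-\omega_j$ if $j$ is a root or $\pi(j)\le k$, and is zero otherwise. In depth-first order, at most $s+D$ nodes $j>k$ have a nonzero derivative. Among them, node $k+1$ has the largest weight.

The matrix with columns $\mathbf t_j$ is $I-C$, where $C$ sums over children. We have $\sigma_1(C)=\sqrt2$ and $C^D=0$. Hence $\sigma_1(I-C)\le1+\sqrt2$ and
\[
\sigma_1\big((I-C)^{-1}\big)\le\sum_{l<D}2^{l/2}\le(1+\sqrt2)\sqrt q .
\]
The Hessian of $F_1$ therefore has eigenvalues in $[1/(6q),24]$.

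\paragraph{The loss.}
Put $\epsilon=1/(32q)$ and $\rho=4(s+D)/N$. Since $D\ge3$, we have $4/q\le\rho\le16/7$. Adapter~1 has diagonal entries $\mathbf x\in\R^N$ and $\mathbf y\in\R^s$. Adapter~2 has diagonal entries $\mathbf z\in\R^r$ and $\mathbf v\in\R^s$. In addition, every adapter other than the second has $r+1$ filler entries $w_l$. Set
\[
F=F_1(\mathbf x)+\frac\epsilon2\sum_{i=1}^s\Big(\big(y_i-\tfrac{a_i}\epsilon\big)^2+(v_i-y_i)^2\Big)
+\frac12\sum_{l=1}^r\rho_l(z_l-1)^2+\frac12\sum_l(w_l-b_l)^2 .
\]
Here $a_i\in(1/2,1)$, $\rho_l\in(\rho,2\rho)$ and $b_l>0$ are strictly decreasing sequences, with $\sum_lb_l\le1/2$ over all adapters. The Hessian of \eqref{eq:diag} has eigenvalues in $[\epsilon/3,24]$. So $\kappa\le2304q$, and nearby losses have $\kappa\le2400q$.

\paragraph{The steps.}
Order the positions of adapter~1 as $\mathbf x,\mathbf y,\mathbf w$. Consider sets $S$ that consist of an initial segment in each adapter, using only $\mathbf z$-positions in adapter~2. At the point $\mathbf x^S$:
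\begin{itemize}
\item If $y_i\notin S$, the gradient is $-a_i$ at $y_i$ and $0$ at $v_i$.
\item If $y_i\in S$, then $y_i=a_i/(2\epsilon)$, and the gradient at $v_i$ is $-a_i/2$.
\item The entries $z_l$ and $w_l$ equal $1$ and $b_l$ on $S$. Off $S$, their gradients are $-\rho_l$ and $-b_l$.
\end{itemize}
Since $\omega_j<2$ and $\rho_l<5$, all these sets are good. By Lemma~\ref{lem:diag}, a step in any adapter other than the second extends its segment by one position. The same holds for adapter~2, provided that $S$ contains no $y_i$.

\paragraph{The timing.}
We claim that adapter~2 has rank $r$ before any $y_i$ is added. Before a $y_i$ can be added, adapter~1 must take $N$ steps, so $N$ of its depths must fall from $1$ to $0$. During this period, the sum of its depths decreases at rate at most
\[
\norm{G^1}_*\le2(s+D)+s+\tfrac12<4(s+D).
\]
The period therefore lasts longer than $N/(4(s+D))=1/\rho$.

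Throughout this period, when adapter~2 has rank $k_2<r$, its gradient has $r-k_2$ singular values larger than $\rho$. Each of its remaining depths thus decreases at a rate larger than $\rho$. All of them reach zero before time $1/\rho$, which proves the claim. Both rate bounds are strict, so they also hold for nearby losses.

\paragraph{The final loss.}
Adapter~2 thus ends on the $\mathbf z$-positions, and the final set $S$ contains no $v_i$. At the corresponding point $\mathbf v=0$, so
\[
F\ge\sum_{i=1}^s\frac{a_i^2}{4\epsilon}>\frac s{16\epsilon}=2N .
\]
Let $\Delta$ have $y_i=v_i=a_i/\epsilon$ and all other entries zero. It has rank at most $s$ in every adapter. The hypothesis on $r$ says that $r\rho\le N$, so
\[
f(\Delta)\le\frac N2+r\rho+\frac18\le\frac{3N}2+\frac18<2N .
\]
This strict gap persists for nearby losses. Hence $f(\Mout)>f_s$ for every regular loss close enough to this one. \qed

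\end{document}
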